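\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Rkk}{\mathbb{R}^{k\times k}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\Mh}{\widehat M}
\newcommand{\Mc}{M^{\mathrm{cur}}}
\newcommand{\Icn}{I_{\mathrm{cn}}}
\newcommand{\bw}{\bar w}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Learning of Low-Rank Distributions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counts in many latent-variable models have a low-rank mean. Jain and Orlitsky
showed that in five such models, a $k\times k$ mean matrix of rank $r$ can be
learned to normalized $L_1$ distance $\epsilon$, in polynomial time, from
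$\cO(\frac{kr}{\epsilon^2}\log^2\frac r\epsilon)$ samples.

We give a two-page proof of a stronger statement: the optimal
$\cO(kr/\epsilon^2)$ samples suffice, and the failure probability is at most
$e^{-k}$. The estimator is a deterministic, iteratively reweighted SVD. Its
analysis consists of one union bound, Grothendieck's factorization, a trace
inequality, and a telescoping product. A separate appendix gives a short proof
of the original guarantee for the original algorithm.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Counts indexed by two large sets, such as words and documents or viewers and
films, are often governed by a few hidden factors. Their expectations then form
a low-rank matrix, which one hopes to estimate from far fewer observations than
it has entries. Jain and Orlitsky~\cite{JO20} studied this task in five
settings. In the last four, the entries of the observed matrix $X$ are
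independent.

\smallskip\noindent\textbf{Distribution matrices\quad}
$X_{i,j}$ counts the occurrences of $(i,j)$ among $n$ independent draws from a
distribution $[p_{i,j}]$, as in topic models.

\smallskip\noindent\textbf{Poisson parameters\quad}
$X_{i,j}\sim\mathrm{Poi}(\lambda_{i,j})$, as in purchase records.

\smallskip\noindent\textbf{Bernoulli parameters\quad}
$X_{i,j}\sim\mathrm{Ber}(p_{i,j})$, as in random graphs.

\smallskip\noindent\textbf{Binomial parameters\quad}
$X_{i,j}\sim\mathrm{Bin}(t,p_{i,j})$, as in genetic studies.

\smallskip\noindent\textbf{Collaborative filtering\quad}
With probability $p$, $X_{i,j}$ is a random rating in $[0,1]$ with mean
$F_{i,j}$, and otherwise it is zero.

\subsection{Unified formulation}
In each setting let $M:=\E X\in\Rkk$, and write $X\sim M$. Its entrywise norm
$n:=\|M\|_1=\sum_{i,j}M_{i,j}$ plays the role of the sample size. Given $X$ and
an upper bound $r$ on the rank of $M$, we seek an estimate $\Mh$ with small loss
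\[
L(\Mh):=\|\Mh-M\|_1/n .
\]

\subsection{Overview of the background, main results and techniques}
For distribution matrices and $r\le k$, every estimator has worst-case loss
$\Omega(\min\{1,\sqrt{kr/n}\})$ with constant probability
\cite[Theorem~2]{CKT24}; see also \cite[Theorem~1]{JO20}. The main theorem
of~\cite{JO20} comes within a logarithm of this bound.

\begin{theorem}[{\cite[Theorem~2]{JO20}}]\label{th:old}
A polynomial-time algorithm, Curated SVD, has the following guarantee in all
five settings. If $M$ has rank at most $r$,
$n\ge\frac{kr}{\epsilon^2}\log^2\frac r\epsilon$, and $X\sim M$, then with
probability $\ge1-k^{-2}$ its loss is $\cO(\epsilon)$.
\end{theorem}

Only $\epsilon\le1/e$ is of interest, because the zero matrix has loss $1$.

The proof in~\cite{JO20} normalizes $X$ by its row and column sums. It bounds
the noise on submatrices of many sizes, and a recursive decomposition then shows
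that the noise is spectrally small outside an unknown set of rows. A randomized
deletion procedure, with a knapsack subroutine and a martingale analysis, limits
the influence of those rows.

Choosing the normalization differently makes all these steps unnecessary. We
call the resulting algorithm \emph{Reweighted SVD}.

\begin{theorem}\label{th:main}
Reweighted SVD is deterministic, takes only $X$ and $r$ as input, and runs in
polynomial time. In all five settings, if $M$ has rank at most $r$, $n\ge k$,
and $X\sim M$, then with probability $\ge1-e^{-k}$ its output satisfies
\[
L(\Mh)\le350\sqrt{kr/n}.
\]
\end{theorem}

This contains the guarantee of Theorem~\ref{th:old}. For $\epsilon\le1/e$ the
hypothesis there gives $n\ge kr/\epsilon^2$, and $e^{-k}\le k^{-2}$. If $n$ is
known, as~\cite{JO20} assumes, returning zero when $n<kr$ covers all larger
$\epsilon$ as well. Theorem~\ref{th:main} also removes the logarithm, and so
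matches the lower bound up to a constant.

The idea is to measure noise in the cut norm $\cut\cdot$, which concentrates
without any normalization. The proof has three steps.

\smallskip\noindent\textbf{Noise (Lemma~\ref{lem:noise})\quad}
With high probability, $\cut{X-M}\le4\sqrt{kn}$.

\smallskip\noindent\textbf{Rank (Lemma~\ref{lem:rank})\quad}
Every matrix $A$ of rank $s$ has $\|A\|_1\le2\sqrt s\,\cut A$.

\smallskip\noindent\textbf{Approximation (Theorem~\ref{th:approx})\quad}
Reweighted SVD finds a matrix of rank at most $2r$ that is, up to a constant
factor, as close to $X$ in cut norm as any matrix of rank $r$.

\smallskip
Theorem~\ref{th:main} changes the estimator. To cover Theorem~\ref{th:old} for
Curated SVD itself, the appendices give a short, complete analysis of that
algorithm too. They are not needed for Theorem~\ref{th:main}. Neither argument
assumes any result of~\cite{JO20}. Beyond textbook facts, we quote only
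Grothendieck's factorization theorem, a one-sided form of which is also used
in~\cite{JO20}.

\subsection{Implications of the results and related work}
The last two steps are deterministic. They give
$\|\Mh-M\|_1\le87\sqrt r\,\cut{X-M}$ for every real $X$ and every $M$ of rank at
most $r$, and so apply to any noise of small cut norm. In collaborative
filtering $n\le pk^2$, so under Theorem~\ref{th:main} the matrix $\Mh/p$
estimates $F$ with mean absolute error $\cO(\sqrt{r/(pk)})$.

We know of no other proof of the guarantee in Theorem~\ref{th:old}. For
distribution matrices, Chhor, Klopp and Tsybakov~\cite{CKT24} denoise blocks of
comparable marginals and attain loss $\cO(\sqrt{kr/n}\,\log^{3/2}k)$. Their
estimator, unlike ours, does not need $r$. Tang et al.~\cite{TCKTZ26} treat
tensors by rescaled spectral methods, under a signal-strength condition. Both
bounds contain logarithms of the dimension, and hence do not reach sample sizes
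linear in $k$.

Several ingredients come from earlier work. Regularized truncated SVD,
truncation at $2r$, and the passage from spectral to $L_1$ norm all appear
in~\cite{JO20}. Lemma~\ref{lem:noise} is a standard estimate. It was combined
with Grothendieck's theorem for sparse graphs by Gu\'edon and
Vershynin~\cite{GV16} and by Le, Levina and Vershynin~\cite{LLV15}. Borgs et
al.~\cite{BCCG15} fit block models by minimizing the cut norm.
Zhang~\cite{Zha16} proposed learning a diagonal regularization from localized
eigenvectors, and tested it numerically. Reweighting by leverage scores is
familiar from Lewis weights~\cite{CP15}, and our telescoping step is of the kind
used for John ellipsoids in~\cite{CCLY19}. What appears to be new is
Lemma~\ref{lem:key} and the resulting Theorem~\ref{th:approx}.

\subsection{Arrangement of the paper}
Section~\ref{sec:prelim} fixes notation and isolates the property of the five
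settings that we need. Section~\ref{sec:noise} bounds the noise.
Section~\ref{sec:alg} presents the algorithm and completes the proof of
Theorem~\ref{th:main}. Appendices~\ref{app:cur} and~\ref{app:noise} treat
Curated SVD.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms,
$\sigma_t(A)$ for the $t$th largest singular value, and $A^{(t)}$ for the SVD
truncated to $t$ terms. Row $i$ of $A$ is $A_{i,*}$ and column $j$ is $A_{*,j}$.
By \emph{cut norm} we mean the $\ell_\infty\to\ell_1$ norm,
\[
\cut A:=\max_{x,y\in\{\pm1\}^k}x\tp Ay .
\]

\emph{Weights} $w=(w^f,w^b)$ assign a positive number to each row and each
column. We also view $w$ as a single vector with $2k$ coordinates $w(a)$. Let
$D(u)$ be the diagonal matrix with diagonal $u$. Following~\cite{JO20}, put
\[
R(A,w):=D^{-\frac12}(w^f)\,A\,D^{-\frac12}(w^b),\qquad
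A^{(t,w)}:=D^{\frac12}(w^f)\,R(A,w)^{(t)}\,D^{\frac12}(w^b).
\]
If $w^f$ and $w^b$ each sum to at most $S$, then by Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\cut A\le S\,\|R(A,w)\|\qquad\text{and}\qquad \|A\|_1\le S\,\|R(A,w)\|_F .
\end{equation}
A classical theorem says that the first bound is nearly tight for some weights.

\begin{theorem}[{Grothendieck factorization; see \cite[Theorem~5.3]{Tro09}}]
Every $A\in\Rkk$ can be written as $D^{\frac12}(p)\,B\,D^{\frac12}(q)$, where
$p,q$ are probability vectors and $\|B\|\le1.79\,\cut A$.
\end{theorem}

To avoid zero coordinates, set $\mu^f:=0.9p+0.1/k$ and $\mu^b:=0.9q+0.1/k$.
These are positive probability vectors, which we call \emph{Grothendieck
weights} of $A$. Since $1.79/0.9<2$,
\begin{equation}\label{eq:gr}
\|R(A,\mu)\|\le2\,\cut A .
\end{equation}

\subsection{A unified framework}
Let $\langle\Theta,X\rangle:=\sum_{i,j}\Theta_{i,j}X_{i,j}$. In all five
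settings,
\[
\E e^{\langle\Theta,X\rangle}\le
\exp\Big(\sum_{i,j}M_{i,j}(e^{\Theta_{i,j}}-1)\Big).
\]
For Poisson entries this is an equality. A variable $Y\in[0,1]$ has
$\E e^{\theta Y}\le1+(e^\theta-1)\E Y$ by convexity, which handles the
Bernoulli, binomial and filtering settings. For distribution matrices the left
side equals $(1+\sum_{i,j}p_{i,j}(e^{\Theta_{i,j}}-1))^n$, and $1+u\le e^u$
applies. As $e^\theta-1-\theta\le\theta^2$ on $[-1,1]$, the \emph{noise matrix}
$N:=X-M$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{\langle\Theta,N\rangle}\le\exp\Big(\sum_{i,j}M_{i,j}\Theta_{i,j}^2\Big)
\qquad\text{whenever all }|\Theta_{i,j}|\le1 .
\end{equation}

\section{Cut norm of the noise matrix}\label{sec:noise}
The following is the only probabilistic step in the proof of
Theorem~\ref{th:main}.

\begin{lemma}\label{lem:noise}
If $n\ge k$, then $\cut N\le4\sqrt{kn}$ with probability $\ge1-e^{-k}$.
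\end{lemma}
\begin{proof}
Fix $x,y\in\{\pm1\}^k$ and take $\Theta=\sqrt{k/n}\,xy\tp$ in~\eqref{eq:mgf}.
Markov's inequality gives $\Pr(x\tp Ny>4\sqrt{kn})\le e^{k-4k}$. There are $4^k$
pairs $(x,y)$, and $4^ke^{-3k}\le e^{-k}$.
\end{proof}

\section{Recovery algorithm}\label{sec:alg}
For low-rank matrices, the cut norm controls the $L_1$ norm.

\begin{lemma}\label{lem:rank}
If $A\in\Rkk$ has rank at most $s$, then $\|A\|_1\le2\sqrt s\,\cut A$.
\end{lemma}
\begin{proof}
Let $\mu$ be Grothendieck weights of $A$. By~\eqref{eq:cs} and~\eqref{eq:gr},
\[
\|A\|_1\le\|R(A,\mu)\|_F\le\sqrt s\,\|R(A,\mu)\|\le2\sqrt s\,\cut A.\qedhere
\]
\end{proof}

It therefore suffices to find any matrix of rank $\cO(r)$ that is close to $X$
in cut norm. By~\eqref{eq:cs}, $X^{(2r,w)}$ is such a matrix if $w$ meets two
\emph{objectives}:
\begin{enumerate}[label=\textbf{(\roman*)}]
\item\label{o1} $w^f$ and $w^b$ each sum to at most $2k$;
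\item\label{o2} $\sigma_{2r}(R(X,w))\le12\,\cut N/k$.
\end{enumerate}
The Grothendieck weights of $N$, multiplied by $k$, meet both, but they depend
on the unknown $M$. The next lemma lets us compete with them without finding
them.

Let $2r\le k$ and write $R(X,w)^{(2r)}=U\Sigma V\tp$, where $U$ and $V$ each
have $2r$ orthonormal columns. Define the \emph{leverage scores}
$\ell=(\ell^f,\ell^b)$ at $w$ by
\[
\ell^f(i):=\frac{\|U_{i,*}\|^2}{2r},\qquad
\ell^b(j):=\frac{\|V_{j,*}\|^2}{2r}.
\]
Both are probability vectors.

\begin{lemma}\label{lem:key}
Let $X=M+N$, where $M$ has rank at most $r$. For any weights $w$ and $\mu$, the
leverage scores $\ell$ at $w$ satisfy
\[
\sigma_{2r}(R(X,w))\le\|R(N,\mu)\|\,\sum_{a=1}^{2k}\mu(a)\frac{\ell(a)}{w(a)} .
\]
\end{lemma}
\begin{proof}
The matrix $R(M,w)V$ has $2r$ columns and rank at most $r$. Hence $R(M,w)VQ=0$
for some $2r\times r$ matrix $Q$ with orthonormal columns. Put
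$\tilde U:=D^{\frac12}(\mu^f/w^f)U$ and $\tilde V:=D^{\frac12}(\mu^b/w^b)V$,
dividing coordinatewise. Since $\Sigma=U\tp R(X,w)V$,
\[
Q\tp\Sigma Q=(UQ)\tp R(N,w)\,VQ=(\tilde UQ)\tp R(N,\mu)\,\tilde VQ .
\]
The trace of the left side is at least $r\,\sigma_{2r}(R(X,w))$. The trace of
the right side is at most $\|R(N,\mu)\|\,\|\tilde U\|_F\|\tilde V\|_F$, and
\[
\|\tilde U\|_F\|\tilde V\|_F\le\tfrac12\big(\|\tilde U\|_F^2+\|\tilde V\|_F^2\big)
=r\sum_a\mu(a)\frac{\ell(a)}{w(a)}.\qedhere
\]
\end{proof}

We thus want $\ell(a)/w(a)=\cO(1/k)$ in every coordinate, a condition that does
not involve $\mu$. The algorithm obtains it on average over its rounds, by
repeatedly adding the leverage scores to the weights.

\subsection{Description of the Reweighted SVD}
If $2r>k$, return $X$. Otherwise:
\begin{enumerate}
\item Let $w_0$ be all ones, and let $T:=\lceil k\log_2(2k)\rceil$.
\item For $t=0,\dots,T-1$, compute the leverage scores $\ell_t$ at $w_t$, and
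for every coordinate $a$ set
\[
w_{t+1}(a):=\Big(1-\frac1k\Big)w_t(a)+\frac1k+\ell_t(a).
\]
\item Choose the $t<T$ that minimizes $\sigma_{2r}(R(X,w_t))$, and return
$\Mh:=X^{(2r,w_t)}$.
\end{enumerate}
The algorithm computes $\cO(k\log k)$ SVDs. As in~\cite{JO20}, we count an SVD
as a polynomial-time operation.

\begin{theorem}\label{th:approx}
For every $X\in\Rkk$, the output $\Mh$ has rank at most $2r$, and for every
$M\in\Rkk$ of rank at most $r$,
\[
\cut{X-\Mh}\le24\,\cut{X-M}.
\]
\end{theorem}
\begin{proof}
The case $2r>k$ is trivial, so assume $k\ge2r\ge2$. Let $N=X-M$.

\smallskip\noindent\textbf{Every round achieves Objective~\ref{o1}.\quad}
If the row weights sum to $S\le2k$, then after the update they sum to
$(1-\frac1k)S+2\le2k$. The same holds for the columns. The update also keeps
every weight at least $1$.

\smallskip\noindent\textbf{The chosen round achieves Objective~\ref{o2}.\quad}
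Fix a coordinate $a$, and let $\rho_t:=\ell_t(a)/w_t(a)\in[0,1]$. We have
$1+\rho_t\ge2^{\rho_t}$ and $(1-\frac1k)^k\ge\frac14$, so
\[
2k\ge w_T(a)=\prod_{t<T}\frac{w_{t+1}(a)}{w_t(a)}
\ge\prod_{t<T}\Big(1-\frac1k\Big)(1+\rho_t)\ge2^{\sum_{t<T}\rho_t-2T/k}.
\]
Therefore, for every $a$,
\[
\frac1T\sum_{t<T}\frac{\ell_t(a)}{w_t(a)}\le\frac2k+\frac{\log_2(2k)}T\le\frac3k .
\]
Let $\mu$ be Grothendieck weights of $N$, so that $\sum_a\mu(a)=2$. Averaging
Lemma~\ref{lem:key} over the rounds and using~\eqref{eq:gr},
\[
\min_{t<T}\sigma_{2r}(R(X,w_t))\le2\,\cut N\cdot2\cdot\frac3k=\frac{12\,\cut N}k .
\]

For the chosen $t$, inequality~\eqref{eq:cs} now gives
\[
\cut{X-\Mh}\le2k\,\big\|R(X,w_t)-R(X,w_t)^{(2r)}\big\|
\le2k\,\sigma_{2r}(R(X,w_t))\le24\,\cut N.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
By Theorem~\ref{th:approx}, $\Mh-M$ has rank at most $3r$ and cut norm at most
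$25\,\cut N$. By Lemmas~\ref{lem:rank} and~\ref{lem:noise}, with probability
$\ge1-e^{-k}$,
\[
\|\Mh-M\|_1\le2\sqrt{3r}\cdot25\cdot4\sqrt{kn}\le350\sqrt{krn}.
\]
Dividing by $n$ completes the proof.\qed

\begin{thebibliography}{TCKTZ26}
\bibitem[BCCG15]{BCCG15} C.~Borgs, J.~T. Chayes, H.~Cohn, and S.~Ganguly.
Consistent nonparametric estimation for heavy-tailed sparse graphs.
arXiv:1508.06675, 2015.

\bibitem[CCLY19]{CCLY19} M.~B. Cohen, B.~Cousins, Y.~T. Lee, and X.~Yang.
A near-optimal algorithm for approximating the John ellipsoid. In \emph{COLT},
2019.

\bibitem[CKT24]{CKT24} J.~Chhor, O.~Klopp, and A.~B. Tsybakov. Generalized
multi-view model: Adaptive density estimation under low-rank constraints.
arXiv:2404.17209, 2024.

\bibitem[CP15]{CP15} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis
weights. In \emph{STOC}, 2015.

\bibitem[GV16]{GV16} O.~Gu\'edon and R.~Vershynin. Community detection in sparse
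networks via Grothendieck's inequality. \emph{Probability Theory and Related
Fields}, 165, 2016.

\bibitem[JO20]{JO20} A.~Jain and A.~Orlitsky. Linear-sample learning of low-rank
distributions. In \emph{NeurIPS}, 2020. arXiv:2010.00064.

\bibitem[LLV15]{LLV15} C.~M. Le, E.~Levina, and R.~Vershynin. Sparse random
graphs: regularization and concentration of the Laplacian. arXiv:1502.03049,
2015.

\bibitem[LLV17]{LLV17} C.~M. Le, E.~Levina, and R.~Vershynin. Concentration and
regularization of random graphs. \emph{Random Structures \& Algorithms},
51:538--561, 2017.

\bibitem[TCKTZ26]{TCKTZ26} R.~Tang, J.~Chhor, O.~Klopp, A.~B. Tsybakov, and
A.~R. Zhang. Optimal estimation of discrete multiview distributions under
heteroskedastic multinomial sampling. arXiv:2605.24858, 2026.

\bibitem[Tro09]{Tro09} J.~A. Tropp. Column subset selection, matrix
factorization, and eigenvalue optimization. In \emph{SODA}, 2009. Numbering as
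in arXiv:0806.4404.

\bibitem[Zha16]{Zha16} P.~Zhang. Robust spectral detection of global structures
in the data by learning a regularization. In \emph{NIPS}, 2016.
arXiv:1609.02906.
\end{thebibliography}

\appendix

\section{Analysis of the Curated SVD algorithm}\label{app:cur}
The appendices prove Theorem~\ref{th:old} for its original estimator. We keep
the outline of~\cite{JO20}, including its accounting of deleted weight, and the
peeling idea of~\cite{LLV17}. The savings come from Lemma~\ref{lem:rank}, from
the kernel argument of Lemma~\ref{lem:key}, and from peeling rows only.

Let $\epsilon\le1/e$ and $d:=n/k$. The hypothesis of Theorem~\ref{th:old} gives
$d\ge2r$. For a large absolute constant $C$, put
\[
\Lambda:=\log(rd),\qquad W:=k/(rd)^2,\qquad \tau:=C\sqrt d\,\Lambda,\qquad
\delta:=1/(10k^2).
\]
It suffices to prove loss $\cO(\sqrt{r/d}\,\Lambda)$. Indeed, $(\log u)/\sqrt u$
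decreases for $u\ge e^2$, and
$rd\ge(r/\epsilon)^2\log^2(r/\epsilon)\ge e^2$, so
$\sqrt{r/d}\,\Lambda\le4\epsilon$.

\subsection{Description of the Curated SVD}
The weights are $\bw^f(i):=\max\{1,\|X_{i,*}\|_1/d\}$ and
$\bw^b(j):=\max\{1,\|X_{*,j}\|_1/d\}$. Let $A:=R(X,\bw)$. For a set $I$ of rows,
let $\bw(I):=\sum_{i\in I}\bw^f(i)$. A subscript $I$ on a matrix means that the
rows outside $I$ are set to zero.

The algorithm grows a set $Z$ of deleted rows, initially empty. Each pass
computes the top $2r$ right singular vectors of $A_{Z^c}$ (all of them if
$2r>k$), and treats each such vector $v$ as follows. A knapsack approximation
finds $I\subseteq Z^c$ with $\bw(I)\le W$ whose \emph{impact} $\|A_Iv\|^2$ is at
least half the largest possible. If the impact exceeds $8\tau^2$, one row
$i\in I$ joins $Z$, chosen with probability proportional to
$(A_{i,*}v)^2/\bw^f(i)$, and the search is repeated. Otherwise the pass moves to
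the next vector.

A run ends when a pass deletes nothing, hence after at most $k+1$ passes. We
make $\lceil\log_2(1/\delta)\rceil$ independent runs, keep the one with the
smallest $\bw(Z)$, and return $\Mc:=(X_{Z^c})^{(2r,\bw)}$. The total time is
polynomial.

\subsection{Proof of Theorem~\ref{th:old}}
The following lemma is proved in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:spec}
With probability $\ge1-e^{-k}-3\delta$, both statements below hold.
\begin{enumerate}[label=(\alph*)]
\item $\cut N\le4k\sqrt d$, and $\bw^f,\bw^b$ each sum to at most $5k$.
\item There are a matrix $M'$ of rank at most $r$ and a row set $\Icn$ with
$\bw(\Icn)\le W$ such that $E:=R(X-M',\bw)$ satisfies $\|E_{\Icn^c}\|\le\tau$.
\end{enumerate}
\end{lemma}

Fix $X$ in this event. Then $A_{\Icn^c}=K+E_{\Icn^c}$, where
$K:=R(M',\bw)_{\Icn^c}$ has rank at most $r$.

\smallskip\noindent\textbf{Few observations are deleted.\quad}
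For unit vectors $x,y$, Cauchy--Schwarz gives
\[
(x\tp Ay)^2\le\Big(\sum_{i,j}\frac{X_{i,j}x_i^2}{\bw^f(i)}\Big)
\Big(\sum_{i,j}\frac{X_{i,j}y_j^2}{\bw^b(j)}\Big)\le d^2 .
\]
Hence $\|K\|_F^2\le r(d+\tau)^2$. Let $H$ consist of $\Icn$ and the rows with
$\|K_{i,*}\|^2>\tau^2\bw^f(i)/W$. Then
\[
\bw(H)\le W+Wr(1+d/\tau)^2=\cO(k/d).
\]
If $\bw(I)\le W$, then $\|K_{I\setminus H}\|_F\le\tau$, so
$\|A_{I\setminus H}\|\le2\tau$. Thus whenever a row of $I$ is deleted, more than
half the impact of $I$ comes from $H$. At that step, the conditional expected
weight deleted from any part of $I$ is proportional to the impact of that part.
Summing over the at most $k$ deletions gives
$\E\,\bw(Z\setminus H)\le\E\,\bw(Z\cap H)$, and so $\E\,\bw(Z)\le2\bw(H)$. By
Markov's inequality, with probability $\ge1-\delta$ the retained run has
$\bw(Z)\le4\bw(H)$. Then $\|X_Z\|_1\le d\,\bw(Z)=\cO(k)$.

\smallskip\noindent\textbf{The truncation error is small.\quad}
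If $2r>k$, nothing is truncated. Otherwise let $V$ hold the $2r$ singular
vectors of the last pass. The set $\Icn\setminus Z$ has impact at most
$16\tau^2$ on each of them. Choose $Q$ with $r$ orthonormal columns and $KVQ=0$.
Then
\[
r\,\sigma_{2r}(A_{Z^c})^2\le\|A_{Z^c}VQ\|_F^2
\le\|E_{\Icn^c}VQ\|_F^2+\|A_{\Icn\setminus Z}V\|_F^2\le33r\tau^2 .
\]
By~\eqref{eq:cs}, $\cut{X_{Z^c}-\Mc}\le30k\tau$.

\smallskip
Altogether, $\cut{M-\Mc}\le\cut N+\|X_Z\|_1+30k\tau=\cO(k\tau)$. This difference
has rank at most $3r$, so Lemma~\ref{lem:rank} gives
$L(\Mc)=\cO(\sqrt r\,\tau/d)=\cO(\sqrt{r/d}\,\Lambda)$. The failure probability
is at most $e^{-k}+4\delta\le k^{-2}$, because $k^2e^{-k}\le4/e^2<0.6$.\qed

\section{Properties of the regularized noise matrix}\label{app:noise}
We prove Lemma~\ref{lem:spec}. Part~(a) holds on the event of
Lemma~\ref{lem:noise}, since there $\|X\|_1\le n+4\sqrt{kn}\le4n$.

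For part~(b), let $\beta:=W+\Lambda$ and $m(I):=\|M_I\|_1$. From
$\log k=\log W+2\Lambda$ we get $\log(1/\delta)=\cO(\beta)$, and from $r\le d$
we get $ke^{-d/16}=\cO(W)$. No constant hidden in this section depends on $C$.

\smallskip\noindent\textbf{Underweighted rows and columns.\quad}
Call row $i$ \emph{underweighted} if $\|M_{i,*}\|_1>2d\,\bw^f(i)$, and likewise
for columns. Such a row has mean above $2d$ and count below half its mean. For a
fixed row set $I$, taking $\Theta=-\frac14$ on the rows of $I$ and zero
elsewhere in~\eqref{eq:mgf} gives $\Pr(\|X_I\|_1\le m(I)/2)\le e^{-m(I)/16}$.
Sum this over the sets $I$ with $m(I)>t$ whose rows all have mean above $2d$.
The underweighted rows therefore have total mean above $t$ with probability at
most
\[
e^{-t/32}\sum_Ie^{-m(I)/32}\le e^{-t/32}(1+e^{-d/16})^k .
\]
This is at most $\delta$ for some $t=\cO(\beta)$, and the same holds for
columns. So with probability $\ge1-2\delta$, the underweighted rows and columns
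have total mean $\cO(\beta)$. In particular,
\begin{equation}\label{eq:mass}
m(I)\le2d\,\bw(I)+\cO(\beta)\qquad\text{for every row set }I.
\end{equation}
Let $M'$ be $M$ with its underweighted columns set to zero. Its rank is at most
$r$.

\smallskip\noindent\textbf{Signed sums of rows.\quad}
Let $h_j:=\lceil d+4\|M_{*,j}\|_1\rceil$. For $x\in\{0,\pm1\}^k$ with support
$I$, put
\[
z:=N\tp x,\qquad m_j:=\sum_{i\in I}M_{i,j}\le\frac{h_j}4,\qquad
\Phi(x):=\sum_j\frac{z_j^2}{2(h_j+|z_j|)} .
\]
Let $\lambda_j$ be the average of $h_j$ uniform random signs, with all signs
independent of each other and of $X$. Integrating $\tanh u\ge u/(1+u)$, valid
for $u\ge0$, gives $\log\cosh u\ge u^2/(2+2|u|)$. Hence
\[
e^{\Phi(x)}\le\prod_j\cosh^{h_j}(z_j/h_j)=\E_\lambda e^{\sum_j\lambda_jz_j}.
\]
Also, with $g$ an independent standard Gaussian,
\[
\E e^{m_j\lambda_j^2}=\E e^{\sqrt{2m_j}\,g\lambda_j}\le\E e^{m_jg^2/h_j}
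=(1-2m_j/h_j)^{-1/2}\le e^{2m_j/d}.
\]
Applying~\eqref{eq:mgf} with $\Theta=x\lambda\tp$ thus yields
$\E e^{\Phi(x)}\le e^{2m(I)/d}$. Summing over $x$,
\[
\E\sum_xe^{\Phi(x)-2m(I)/d-2\Lambda|I|}\le(1+2e^{-2\Lambda})^k\le e^{2W}.
\]
By Markov's inequality, with probability $\ge1-\delta$ every $x$ satisfies
\[
\Phi(x)\le2m(I)/d+2\Lambda|I|+2W+\log(1/\delta).
\]
Suppose $\bw(I)>W$. Then $\bw(I)\ge|I|\ge1$, so $\beta=\cO(\Lambda\bw(I))$, and
\eqref{eq:mass} gives $\Phi(x)=\cO(\Lambda\bw(I))$.

Let $G:=(X-M')D^{-\frac12}(\bw^b)$. If column $j$ is not underweighted, then
$(G\tp x)_j^2=z_j^2/\bw^b(j)$, and $|z_j|\le\|X_{*,j}\|_1+\|M_{*,j}\|_1$ gives
$h_j+|z_j|\le13d\,\bw^b(j)$. If it is underweighted, then
$(G\tp x)_j^2\le d\,\|X_{*,j}\|_1\le d\,\|M_{*,j}\|_1$. Hence, whenever
$\bw(I)>W$,
\begin{equation}\label{eq:signs}
\|G\tp x\|^2\le26d\,\Phi(x)+\cO(d\beta)=\cO(d\Lambda\,\bw(I)).
\end{equation}

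\smallskip\noindent\textbf{Peeling.\quad}
Let $\bw(I)>W$. By~\eqref{eq:signs} and Cauchy--Schwarz,
$\cut{G_IG_I\tp}=\cO(d\Lambda\,\bw(I))$. Take Grothendieck weights $\mu$ of
$G_IG_I\tp$, and let
\[
J:=\big\{i\in I:\ \mu^f(i)+\mu^b(i)\le4\bw^f(i)/\bw(I)\big\}.
\]
As $\mu$ sums to $2$, we have $\bw(I\setminus J)\le\bw(I)/2$. Since
$E=D^{-\frac12}(\bw^f)G$, inequality~\eqref{eq:gr} gives
\[
\|E_J\|^2=\|E_JE_J\tp\|\le\frac4{\bw(I)}\,\|R(G_IG_I\tp,\mu)\|=\cO(d\Lambda).
\]
Start from the set of all rows, whose weight is at most $5k$, and replace $I$ by
$I\setminus J$ until $\bw(I)\le W$. This takes $\cO(\log(5k/W))=\cO(\Lambda)$
steps. Let $\Icn$ be the set that remains. The removed sets $J$ partition
$\Icn^c$, so
\[
\|E_{\Icn^c}\|^2\le\sum_J\|E_J\|^2=\cO(d\Lambda^2),
\]
which is at most $\tau^2$ when $C$ is large enough.\qed

\end{document}
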